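# Approximation by Simple Poles with Bounded Residues: Sharp Exponential Convergence Rates in Hardy Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simple pole approximation (SPA) makes convex formulations of optimal control finite dimensional by expanding transfer functions over a fixed selection of simple stable poles. The error bound of Fisher, Hug, and Dörfler is linear in the distance between the selected poles and the true ones. Classical interpolation converges exponentially, but it can require exponentially large residues. We show that bounded residues suffice for exponential convergence when the poles fill the unit disk, and we determine the exponent.

Each nonzero, real, stable, strictly proper rational transfer function has a critical budget for the sum of the residue norms, which is at most its $\mathcal H_2$ norm. Below this budget no convergence is possible. For each fixed budget above it, the worst error over conjugation-symmetric selections with covering radius at most $h$ is $\exp(-(\gamma+o(1))/h^2)$ as $h\to0$, and we give a formula for $\gamma>0$. This holds in $\mathcal H_2$ and $\mathcal H_\infty$, and repeated poles are allowed.

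For selections with a continuous positive limiting density, under covering and separation assumptions, an obstacle problem gives the tradeoff between residue size and convergence rate. For the Archimedes spiral selection we obtain the exact exponent, as a lower limit for every such transfer function, and as a limit when its poles avoid a set of Hausdorff dimension zero.

## I. Introduction

Many optimal control problems become convex when the closed-loop responses are taken as the decision variables. These variables lie in an infinite dimensional Hardy space, so a finite dimensional approximation is needed before a controller can be computed. The simple pole approximation (SPA) of Fisher, Hug, and Dörfler [1] fixes a set $\mathcal P$ of stable poles and optimizes over the residues $G_p$ in $\sum_{p\in\mathcal P}G_p/(z-p)$. It has been combined with system level synthesis in discrete time [2] and in continuous time [3].

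The main theorem of [1] bounds the error in approximating a transfer function $S$ by $c_SD(\mathcal P)$. Here $D(\mathcal P)$ is the largest distance from a pole of $S$, of multiplicity $m$ say, to its $m$ nearest points of $\mathcal P$. For $N$ poles along an Archimedes spiral this gives the rate $N^{-1/2}$. The bounds in [2], [3] are also linear in $D(\mathcal P)$. The weights that [1] uses for a pole of multiplicity $m$ have modulus at least $(2D(\mathcal P))^{1-m}$, so for repeated poles they diverge as the selection is refined.

If the size of the residues is ignored, a much faster rate is classical. Walsh's theory of interpolation with preassigned poles [4], used in control through rational orthonormal bases [5], expresses the error by a Blaschke product. For uniformly distributed poles it gives an error of at most $\exp(-N(1-\rho^2)/2+o(N))$, where $\rho$ is the largest modulus of a pole of $S$. However, we will see that this exponent generally requires residues of size $\exp(N\rho^2/2-o(N))$.

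Large residues matter because they are the decision variables of SPA. A relative perturbation $u$ of the residues can change a sample of the impulse response by an amount of order $u\sum_p\|G_p\|_F$. The importance of small coefficients is well known for redundant expansions [6] and for the method of fundamental solutions [7]. There is also reason to doubt that they are compatible with fast convergence: for equispaced samples on an interval, stability and exponential convergence exclude each other [8].

This paper determines the convergence rate of SPA under a budget on $\sum_p\|G_p\|_F$. The contributions are as follows.

First, if the selection covers a neighborhood of the poles of $S$ to within a small distance $h$, then an error of order $\exp(-c/h^2)$ is achieved with bounded residues. The bound of [1] is of order $h$ in this situation. For selections covering the whole disk, we find the best constant $c$ for every fixed budget above a critical value, and show that there is no convergence below that value.

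Second, for sufficiently regular sequences of selections with a limiting density, we express the rate through an obstacle problem. This covers all but countably many fixed budgets, as well as growing budgets with any finite exponential growth rate. The classical rate appears as the endpoint of this tradeoff.

Third, we verify the required regularity for the spiral of [1] and compute its rates.

Several of the tools have earlier sources. The interpolation identity is classical [4]. The duality between summable residues and values of holomorphic functions at the poles goes back to Brown, Shields, and Zeller [9]. Constrained equilibrium measures for extremal problems on discrete sets, with separation conditions like ours, are due to Rakhmanov [10] and Dragnev and Saff [11]. Beckermann and Gryson [12] applied them to rational functions. Such methods control quantities only up to factors $e^{o(N)}$, which cannot distinguish between fixed budgets. We remove this factor with a discrete maximum principle. It is a local, quantitative relative of the theorems of Whittaker, Iyer, Pfluger, and Maitland on entire functions bounded on a lattice or a perturbed lattice (see [13]).

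Section II fixes notation. Section III states the results, Section IV proves them, and Section V concludes.

## II. Preliminaries and Notation

We write $\mathbb D$ for the open unit disk, $dA$ for area measure, and $\overline B(z,r)$ for a closed disk, with $\overline B_r=\overline B(0,r)$. The closed $r$-neighborhood of a set $K$ is $K_r=\{z:d(z,K)\le r\}$. The *covering radius* of a finite set $\mathcal P\subset\mathbb D$ is
$$h(\mathcal P)=\max_{z\in\overline{\mathbb D}}d(z,\mathcal P).$$
A *pole selection* is a finite subset of $\mathbb D$ that is closed under conjugation. A sequence of selections is space-filling in the sense of [1] exactly when $h(\mathcal P_n)\to0$.

The space of real, rational, stable, strictly proper $\hat m\times\hat n$ transfer functions is $\frac1z\mathcal{RH}_\infty$. It carries the usual $\mathcal H_2$ and $\mathcal H_\infty$ norms, and $\bullet$ stands for either $2$ or $\infty$. Both norms are at most $\|T\|_\infty:=\max_{\partial\mathbb D}\|T\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. Throughout, $S$ is a nonzero element of $\frac1z\mathcal{RH}_\infty$, written as
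$$S(z)=\sum_{q\in\mathcal Q}\sum_{j=1}^{m_q}\frac{G_{(q,j)}}{(z-q)^j},\qquad G_{(q,m_q)}\ne0,\qquad \rho=\max_{q\in\mathcal Q}|q|.$$

An *SPA with poles $\mathcal P$* is a function $R=\sum_{p\in\mathcal P}G_p/(z-p)$ that belongs to $\frac1z\mathcal{RH}_\infty$. The best error with budget $M$ is the value of the convex program
$$E_\bullet(S,\mathcal P,M)=\min\Big\{\|S-R\|_{\mathcal H_\bullet}:\ R\text{ is an SPA with poles }\mathcal P,\ \sum_{p}\|G_p\|_F\le M\Big\}.$$

For a matrix function $F$ holomorphic near $\mathcal Q$, put
$$\langle S,F\rangle=\sum_{q,j}\frac{\operatorname{tr}\big(G_{(q,j)}^{\mathsf T}F^{(j-1)}(q)\big)}{(j-1)!}.$$
If $F$ is holomorphic near $\overline{\mathbb D}$, this equals $\frac1{2\pi i}\oint_{\partial\mathbb D}\operatorname{tr}(S^{\mathsf T}F)\,dz$. For such $F$, the Cauchy–Schwarz inequality applied to $S-R$ gives
$$\|F\|_\infty\,E_2(S,\mathcal P,M)\ \ge\ |\langle S,F\rangle|-M\max_{p\in\mathcal P}\|F(p)\|_F. \tag{1}$$
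Since $E_2\le\sqrt{\hat m}\,E_\infty$, this bounds both errors from below.

For a compact set $K\subset\mathbb C$, define
$$\|S\|_K=\sup\{|\langle S,F\rangle|:\ F\text{ is a matrix polynomial with }\|F\|_F\le1\text{ on }K\},$$
with $\|S\|_\emptyset=\infty$. By duality, this is the least total residue with which $S$ can be written as a continuous superposition of simple poles in $K$. It is nonincreasing in $K$, and Cauchy's estimates show that it is finite when $\mathcal Q$ lies in the interior of $K$. The integral formula gives $\|S\|_{\overline{\mathbb D}}\le\|S\|_{\mathcal H_2}$.

The Green potential of a measure $\nu$ on $\mathbb D$ is
$$U^\nu(z)=\int g(z,p)\,d\nu(p),\qquad g(z,p)=\log\left|\frac{1-\bar pz}{z-p}\right|.$$
Finally, set
$$\varphi(s)=\frac{1-s^2}2+s^2\log s,\qquad \kappa=\frac{2\pi}{3\sqrt3},\qquad c_0=\frac1{1152}.$$
The function $\varphi$ decreases strictly from $\varphi(0)=\frac12$ to $\varphi(1)=0$.

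## III. Main Results

### A. Approximation with Bounded Residues

The linear bound of [1] cannot be improved in terms of $D(\mathcal P)$ alone, as one sees by approximating one real pole by another. The improvement comes from using the many poles that a space-filling selection places around $\mathcal Q$. Theorem 1 needs this only locally.

**Theorem 1 (Local Bound).** *There is an absolute constant $C_0$ with the following property. Let $K$ be compact, with $\|S\|_K<\infty$ and $K_{2r}\subset\mathbb D$ for some $r>0$. Let $\mathcal P$ be a pole selection such that $d(z,\mathcal P)\le h$ for all $z\in K_r$, where $0<h\le r/C_0$. Then some SPA $R$ with poles $\mathcal P$ satisfies*
$$\sum_p\|G_p\|_F\le\Big(1+\frac{C_0h}r\Big)\|S\|_K,\qquad \|S-R\|_{\mathcal H_\bullet}\le\frac2r\,e^{-c_0r^2/h^2}\,\|S\|_K.$$

When the selection covers the whole disk, the exponent can be made sharp.

**Theorem 2 (Global Bound).** *Let $0<s<1$ and $0<a<\kappa\varphi(s)$. There are $h_0,C>0$, depending only on $s$ and $a$, with the following property. For every pole selection with $h(\mathcal P)\le h\le h_0$ and every $S$ with $\rho<s$, some SPA $R$ with poles $\mathcal P$ satisfies*
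$$\sum_p\|G_p\|_F\le(1+Ch)\|S\|_{\overline B_s},\qquad \|S-R\|_{\mathcal H_\bullet}\le e^{-a/h^2}\,\|S\|_{\overline B_s}.$$

Note that neither theorem requires the selected poles to be separated from each other or from the unit circle. The order, dimensions, and multiplicities of $S$ enter only through the norm on the right.

For $M>\|S\|_{\overline{\mathbb D}}$, define the smallest radius that the budget $M$ can afford:
$$s_M=\inf\{s\in(\rho,1]:\ \|S\|_{\overline B_s}<M\}.$$
Lemma 7 below shows that $s_M<1$, so $\varphi(s_M)>0$.

**Theorem 3 (Sharp Worst-Case Rate).** *If $M>\|S\|_{\overline{\mathbb D}}$, then*
$$\lim_{h\to0}\Big(-h^2\log\sup_{h(\mathcal P)\le h}E_\bullet(S,\mathcal P,M)\Big)=\kappa\,\varphi(s_M),$$
*where the supremum is over pole selections. If $M<\|S\|_{\overline{\mathbb D}}$, then $E_2(S,\mathcal P,M)\ge\|S\|_{\overline{\mathbb D}}-M$ for every pole selection.*

For example, if $S$ has only simple poles, then $s_M=\rho$ for every $M>\sum_q\|G_{(q,1)}\|_F$. If $S=z^{-k-1}$ with $k\ge1$, then $\|S\|_{\overline B_s}=s^{-k}$. In that case the critical budget is $1$ and $s_M=M^{-1/k}$.

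### B. Tradeoff Between Residue Size and Convergence Rate

We next consider a given sequence of pole selections $\mathcal P_n$ with $N_n=|\mathcal P_n|\to\infty$, under the following assumptions.

*(A1) The measures $\mu_n=N_n^{-1}\sum_{p\in\mathcal P_n}\delta_p$ converge weakly to $\mu=w\,dA$, where $w$ is continuous and positive on $\overline{\mathbb D}$.*

*(A2) $\displaystyle\lim_{t\to0}\limsup_{n\to\infty}\max_{p\in\mathcal P_n}\frac1{N_n}\sum_{p'\in\mathcal P_n\setminus\{p\}}\log^+\frac t{|p-p'|}=0.$*

*(A3) $h(\mathcal P_n)=O(N_n^{-1/2})$.*

*(A4) $\log d(q,\mathcal P_n)=o(N_n)$ for every $q\in\mathcal Q$.*

Assumption A2 is a weak separation condition, and A3 excludes large holes. Assumption A4 prevents the selection from hitting a pole of $S$ with exponential accuracy. It is used only to show that the rates cannot be exceeded.

For $a>0$, define the solution of an obstacle problem and its contact set by
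$$v_a(z)=\sup\{U^\nu(z):\ 0\le\nu\le\mu,\ U^\nu\le a\text{ on }\mathbb D\},\qquad Z_a=\{z:v_a(z)=a\}.$$
Given budgets $M_n$, let $\underline{\mathcal R}$ and $\overline{\mathcal R}$ be the lower and upper limits of
$$-\frac1{N_n}\log E_\bullet(S,\mathcal P_n,M_n).$$
When they agree, their common value is called the *rate*. We use the convention $\sup\emptyset=0$.

**Theorem 4 (Rate Under a Residue Budget).** *Assume A1–A4.*

*(a) Let $M_n=M>0$ be fixed, and let $a>0$. If $\|S\|_{Z_a}<M$, then $\underline{\mathcal R}\ge a$. If $\|S\|_{Z_a}>M$ or $\mathcal Q\not\subset Z_a$, then $\overline{\mathcal R}\le a$.*

*(b) Let $M_n\to\infty$ and $N_n^{-1}\log M_n\to\beta\in[0,\infty)$. Then the rate exists and equals*
$$\mathcal R(\beta)=\sup\{t>0:\ v_{t+\beta}(q)\ge t\text{ for all }q\in\mathcal Q\}.$$

*The lower bounds on $\underline{\mathcal R}$ in (a) and (b) hold without A4.*

The sets $Z_a$ shrink as $a$ grows (Lemma 5), so $a\mapsto\|S\|_{Z_a}$ is nondecreasing. The rate in (a) is therefore $\sup\{a:\|S\|_{Z_a}<M\}$, unless this function equals $M$ on an interval. That happens for at most countably many $M$. For the uniform density there is no exception above the critical budget, and the obstacle problem can be solved explicitly.

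**Corollary 1 (Uniform Density).** *Assume A1–A4 with $w=1/\pi$.*

*(a) For a fixed budget $M>\|S\|_{\overline{\mathbb D}}$, the rate is $\varphi(s_M)$.*

*(b) For budgets as in Theorem 4(b), the rate is*
$$\mathcal R(\beta)=\begin{cases}\frac12(1-\rho^2)+\rho^2x^2\log\rho, & \beta<\rho^2/2,\\[3pt] \frac12(1-\rho^2), & \beta\ge\rho^2/2,\end{cases}$$
*where $x\in(0,1]$ solves $\varphi(x)=\beta/\rho^2$.*

*Without A4, these values are lower bounds for $\underline{\mathcal R}$.*

Thus the classical exponent $\frac12(1-\rho^2)$ is reached exactly when $\beta\ge\rho^2/2$. Budgets that grow subexponentially give $\mathcal R(0)=\varphi(\rho)$. As $\rho\to1$, these two exponents behave like $1-\rho$ and $(1-\rho)^2$ respectively, which quantifies the cost of small residues for slow dynamics.

### C. Archimedes Spiral Pole Selection

The selection of [1, Theorem 4] consists of the $N_n=2n-2$ poles
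$$p_{\pm k}=\sqrt{k/n}\;e^{\pm2i\sqrt{\pi k}},\qquad 1\le k\le n-1. \tag{2}$$

**Theorem 5 (Spiral Convergence Rate).** *The selection (2) satisfies A1–A3 with $w=1/\pi$. For every $S$ and the budgets of Corollary 1, $\underline{\mathcal R}$ equals the value given there. Moreover, there is a set $\mathcal E\subset\mathbb D$ of Hausdorff dimension zero such that $\overline{\mathcal R}=\underline{\mathcal R}$ for these budgets whenever $\mathcal Q\cap\mathcal E=\emptyset$.*

For instance, take $S=z^{-2}$, for which A4 clearly holds. The construction of [1] guarantees an error of order $N_n^{-1/2}$ and uses diverging weights. With the same poles and $\sum_p|G_p|\le2$, the best error is
$$\exp\Big(-\big(\tfrac38-\tfrac14\log2+o(1)\big)N_n\Big).$$

## IV. Proofs

### A. Proofs of Theorem 1 and Theorem 2

The argument has two stages. We first interpolate on a subset of the poles chosen to make the residues subexponential. We then use a maximum principle to reduce them to their asymptotically least size.

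For a finite set $X\subset\mathbb D$ and $p\in X$, let
$$\Pi_X(z)=\prod_{p'\in X}\frac{z-p'}{1-\overline{p'}z},\qquad c_p(z)=\frac{1-|p|^2}{1-\bar pz}\,\frac{\Pi_{X\setminus\{p\}}(z)}{\Pi_{X\setminus\{p\}}(p)}.$$
Then $|\Pi_X|=1$ on $\partial\mathbb D$. Also $c_p(p)=1$, and $c_p$ vanishes on $X\setminus\{p\}$. For $z\in\mathbb D$ we have
$$\frac1{\zeta-z}-\sum_{p\in X}\frac{c_p(z)}{\zeta-p}=\frac{\Pi_X(z)}{\Pi_X(\zeta)(\zeta-z)}. \tag{3}$$
Indeed, for $z\notin X$ both sides are rational in $\zeta$, vanish at infinity, and have the same simple poles and residues. The case $z\in X$ follows by continuity.

We also need a packing estimate. If a set has mutual distances at least $\sigma$, then a disk of radius $x$ contains at most $(1+2x/\sigma)^2$ of its points. This is at most $9x^2/\sigma^2$ when $x\ge\sigma$. Hence, for each point $p$ of the set,
$$\sum_{p'\ne p}\log^+\frac t{|p-p'|}=\int_0^t\#\{p'\ne p:|p-p'|\le x\}\,\frac{dx}x\le\frac{9t^2}{2\sigma^2}. \tag{4}$$
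In particular, A2 holds if the mutual distances are at least a constant times $N_n^{-1/2}$.

**Lemma 1.** *Let $\mathcal P_n\subset\mathbb D$ be finite sets, and let $N_n\to\infty$ be any positive numbers for which A2 holds. Suppose that $N_n^{-1}\sum_{p\in\mathcal P_n}\delta_p$ converges weakly on $\overline{\mathbb D}$ to a measure $\mu$ with bounded density. Let $0\le\nu\le\mu$.*

*(i) $U^\nu$ is continuous on $\overline{\mathbb D}$ and vanishes on $\partial\mathbb D$.*

*(ii) There are $X_n\subset\mathcal P_n$ such that $\nu_n=N_n^{-1}\sum_{p\in X_n}\delta_p$ converges weakly to $\nu$.*

*(iii) For any such $X_n$, uniformly in $z\in\overline{\mathbb D}$ and $p\in X_n$,*
$$|\Pi_{X_n}(z)|\le e^{-N_nU^\nu(z)+o(N_n)},\qquad |c_p(z)|\le e^{N_n(U^\nu(p)-U^\nu(z))+o(N_n)}. \tag{5}$$

*(iv) If also $q\in\mathbb D$ and $\log d(q,\mathcal P_n)=o(N_n)$, then $|\Pi_{X_n}(q)|=e^{-N_nU^\nu(q)+o(N_n)}$.*

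*Proof.* For $0<t<1$, the truncated kernel
$$g_t(z,p)=\log\frac{\max\{|1-\bar pz|,t\}}{\max\{|z-p|,t\}}$$
is continuous on $\overline{\mathbb D}\times\overline{\mathbb D}$ and vanishes for $|z|=1$. Since $|1-\bar pz|\ge|z-p|$,
$$0\le g(z,p)-g_t(z,p)\le\log^+\frac t{|z-p|}. \tag{6}$$
The right side has area integral $\pi t^2/2$. So $\int g_t(z,\cdot)\,d\nu=U^\nu(z)+O(t^2)$ uniformly in $z$, which proves (i).

For (ii), divide the plane into half-open squares of side $1/k$. From each square $\Sigma$ take $\min\{|\mathcal P_n\cap\Sigma|,\lfloor N_n\nu(\Sigma)\rfloor\}$ points of $\mathcal P_n$. Since $\mu(\partial\Sigma)=0$ and $\nu\le\mu$, this number divided by $N_n$ tends to $\nu(\Sigma)$. Letting $k$ tend to infinity slowly enough with $n$ gives (ii).

For fixed $t$, equicontinuity gives $\int g_t(z,\cdot)\,d\nu_n\to\int g_t(z,\cdot)\,d\nu$ uniformly in $z$. Deleting one point of $X_n$ changes the left side by at most $N_n^{-1}\log(2/t)$. Now use (6), and let first $n\to\infty$ and then $t\to0$. Uniformly in $z$ and $p\in X_n$, we obtain
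$$\frac1{N_n}\sum_{p'\in X_n\setminus\{p\}}g(z,p')\ge U^\nu(z)-o(1),\qquad \frac1{N_n}\sum_{p'\in X_n\setminus\{p\}}g(p,p')\le U^\nu(p)+o(1),$$
where the second estimate uses A2. The first also holds with no point deleted. Since $1-|p|^2\le2|1-\bar pz|$, this proves (iii).

For (iv), let $p^*$ be a point of $\mathcal P_n$ nearest to $q$. Every $p'\in\mathcal P_n$ satisfies $|q-p'|\ge|p^*-p'|/2$, so
$$\sum_{p'\in\mathcal P_n}\log^+\frac t{|q-p'|}\le\log^+\frac t{d(q,\mathcal P_n)}+\sum_{p'\ne p^*}\log^+\frac{2t}{|p^*-p'|}.$$
With A2 and (6), this gives $\limsup_n\int g(q,\cdot)\,d\nu_n\le U^\nu(q)$. The opposite bound is in (5). ∎

The next lemma uses Kershner's covering theorem [14]: if $n(\Sigma,x)$ is the least number of disks of radius $x$ that cover a closed square $\Sigma$, then $x^2n(\Sigma,x)\to\kappa\,\mathrm{area}(\Sigma)/\pi$ as $x\to0$. It also uses the potential of an annulus. Let $\lambda_s$ be the restriction of $dA/\pi$ to $\{s<|p|<1\}$. The mean of $g(z,\cdot)$ over the circle of radius $r$ is $-\log\max\{|z|,r\}$, so
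$$U^{\lambda_s}(z)=\begin{cases}\varphi(s),&|z|\le s,\\ \frac12(1-|z|^2)+s^2\log|z|,&s<|z|\le1.\end{cases} \tag{7}$$
This is strictly decreasing in $|z|$ for $|z|>s$.

**Lemma 2.** *Let $0\le s<1$, $0<a<\kappa\varphi(s)$, and $\delta>0$. There is $h_1>0$ such that every finite $\mathcal P\subset\mathbb D$ with $h(\mathcal P)\le h\le h_1$ has a subset $X$ with*
$$\sum_{p\in X}|c_p(z)|\le e^{\delta/h^2},\qquad|\Pi_X(z)|\le e^{-a/h^2}\qquad\text{for all }z\in\overline B_s.$$

*Proof.* Suppose there are counterexamples $(\mathcal P_n,h_n)$ with $h_n\to0$, and put $N_n=h_n^{-2}$. Choose $\eta>0$ such that $\kappa'=\kappa(1+\eta)^{-2}$ satisfies $\kappa'\varphi(s)>a$. Let $\mathcal P_n'$ be a maximal subset of $\mathcal P_n$ with mutual distances at least $\eta h_n$. Then $h(\mathcal P_n')\le(1+\eta)h_n$ and $|\mathcal P_n'|=O(N_n)$, and A2 holds by (4).

Along a subsequence, $N_n^{-1}\sum_{p\in\mathcal P'_n}\delta_p$ converges weakly to a measure $\mu$. By the packing estimate, $\mu$ gives mass at most $4x^2/\eta^2$ to every open disk of radius $x$. It therefore has bounded density.

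Let $\Sigma\subset\mathbb D$ be a closed square and let $\tau>0$. For large $n$, the disks of radius $(1+\eta)h_n$ centered at the points of $\mathcal P_n'\cap\Sigma_\tau$ cover $\Sigma$. Kershner's theorem gives $\mu(\Sigma_\tau)\ge\kappa'\mathrm{area}(\Sigma)/\pi$. Letting $\tau\to0$ shows that $\mu\ge\kappa'\,dA/\pi$ on $\mathbb D$.

We may thus apply Lemma 1 with $\nu=\kappa'\lambda_s$. By (7), $U^\nu$ takes its maximum value $\kappa'\varphi(s)$ at every point of $\overline B_s$. On this disk, (5) gives $\sum_p|c_p|\le e^{o(N_n)}$ and $|\Pi_{X_n}|\le e^{-N_n\kappa'\varphi(s)+o(N_n)}$. For large $n$ this contradicts the choice of $\mathcal P_n$. ∎

**Lemma 3 (Discrete Maximum Principle).** *There is an absolute constant $C_0$ with the following property. Let $f$ be holomorphic near $\overline B(z_0,r)$. Suppose that every point of this disk is within $h\le r/C_0$ of a finite set $\mathcal P$. If $|f|\le1$ on $\mathcal P\cap\overline B(z_0,r)$ and $|f|\le e^{c_0r^2/h^2}$ on $\overline B(z_0,r)$, then*
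$$|f(z_0)|\le1+C_0h/r.$$

*Proof.* We apply Lemma 2 on disks of doubling radii, so that the gain at each scale absorbs the loss at the next.

Let $h_1$ be given by Lemma 2 for $s=0$, $a=\frac12$, and $\delta=\frac1{16}$. These values are admissible because $\kappa>1$. Put $t_0=\max\{2,1/h_1\}$.

Suppose that $t\ge t_0$ and $\overline B(z,3ht)\subset\overline B(z_0,r)$. Each point of $\overline B(z,3ht)$ is within $2h$ of $\overline B(z,3ht-2h)$, and hence within $3h$ of a point of $\mathcal P$ interior to $\overline B(z,3ht)$. After an affine map of this disk onto $\overline{\mathbb D}$, these interior points have covering radius at most $1/t$. Take the subset $X$ from Lemma 2 and write (3) at the center. Multiplying by $f$ and integrating over the boundary gives
$$|f(z)|\le e^{t^2/16}+e^{-t^2/2}\max_{\overline B(z,3ht)}|f|. \tag{8}$$

Fix $z_1\in\overline B(z_0,r/2)$ and put $t_j=2^jt_0$. Let $J$ be the largest integer with $3ht_{J+1}\le r/2$. If $C_0\ge12t_0$, then $J\ge0$. Maximality gives $t_J>r/(24h)$, so $t_J^2/2>c_0r^2/h^2$. For $j\le J+1$, let $A_j$ be the maximum of $|f|$ on $\overline B(z_1,3ht_j)$. By (8),
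$$A_j\le e^{t_j^2/16}+e^{-t_j^2/2}A_{j+1},\qquad0\le j\le J.$$
The growth hypothesis gives $A_J\le e^{t_J^2/16}+1\le2e^{t_J^2/16}$. If $A_{j+1}\le2e^{t_{j+1}^2/16}=2e^{t_j^2/4}$, then
$$A_j\le e^{t_j^2/16}+2e^{-t_j^2/4}\le2e^{t_j^2/16},$$
because $t_j\ge2$. Downward induction yields $|f(z_1)|\le A:=2e^{t_0^2/16}$.

Thus $|f|\le A$ on $\overline B(z_0,r/2)$. Choose $p\in\mathcal P$ with $|p-z_0|\le h$. The Schwarz lemma gives $|f(z_0)-f(p)|\le4Ah/r$. The claim follows with $C_0=\max\{12t_0,4A\}$. ∎

Lemma 4 converts this principle into a bound on residues.

**Lemma 4.** *Let $K$ be compact, with $K_r\subset\mathbb D$ and $\|S\|_K<\infty$. Let $\mathcal P$ be a pole selection with $d(z,\mathcal P)\le h\le r/C_0$ on $K_r$. Suppose that $X\subset\mathcal P$ and $\varepsilon>0$ satisfy*
$$\sum_{p\in X}|c_p(z)|+\frac{|\Pi_X(z)|}{\varepsilon(1-|z|)}\le e^{c_0r^2/h^2}\qquad\text{for all }z\in K_r. \tag{9}$$
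*Then some SPA $R$ with poles $\mathcal P$ satisfies*
$$\sum_p\|G_p\|_F\le(1+C_0h/r)\|S\|_K,\qquad\|S-R\|_\infty\le2\varepsilon\|S\|_K.$$

*Proof.* Write $k_z(\zeta)=1/(\zeta-z)$. On the continuous matrix functions on $\partial\mathbb D$, define the seminorm
$$\Gamma(T)=\min_{\{G_p\}}\Big(\sum_{p\in\mathcal P}\|G_p\|_F+\frac1\varepsilon\Big\|T-\sum_{p\in\mathcal P}G_pk_p\Big\|_\infty\Big),$$
where the $G_p$ are arbitrary complex matrices. By the Hahn–Banach theorem there is a linear functional $\ell$ with $|\ell|\le\Gamma$ and $\ell(S)=\Gamma(S)$. It is continuous, since $\Gamma\le\varepsilon^{-1}\|\cdot\|_\infty$.

Define a matrix function $F$ by requiring $\operatorname{tr}(G^{\mathsf T}F(z))=\ell(Gk_z)$ for all $G$. Then $F$ is holomorphic in $\mathbb D$, and differentiation in $z$ gives $\ell(S)=\langle S,F\rangle$.

Let $\|G\|_F=1$. For $p\in\mathcal P$ we have $\Gamma(Gk_p)\le1$. For $z\in K_r$, identity (3) bounds $\Gamma(Gk_z)$ by the left side of (9). So Lemma 3 applies to $\operatorname{tr}(G^{\mathsf T}F)$ at every point of $K$. As $G$ was arbitrary, $\|F\|_F\le1+C_0h/r$ on $K$. The Taylor polynomials of $F$ converge locally uniformly in $\mathbb D$, so
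$$\Gamma(S)=\langle S,F\rangle\le(1+C_0h/r)\|S\|_K.$$

Take a minimizer for $\Gamma(S)$ and replace each $G_p$ by $\frac12(G_p+\overline{G_{\bar p}})$. The resulting function is real. Since $S$ is real and $\mathcal P$ is closed under conjugation, neither term of the objective increases. Both bounds follow, as $C_0h/r\le1$. ∎

*Proof of Theorem 1.* On $K_r$ we have $1-|z|\ge r$. Apply Lemma 4 with $X=\emptyset$, so that $\Pi_X=1$, and with $\varepsilon=r^{-1}e^{-c_0r^2/h^2}$. ∎

*Proof of Theorem 2.* Choose $r>0$ with $s+r<1$ and $a<\kappa\varphi(s+r)$. Take $X$ from Lemma 2 with radius $s+r$ and $\delta=c_0r^2/2$. Put $K=\overline B_s$ and $\varepsilon=\frac12e^{-a/h^2}$. The left side of (9) is then at most $e^{\delta/h^2}+2/(1-s-r)$. Hence the hypotheses of Lemma 4 hold for all $h$ below a threshold depending only on $s$ and $a$. The result follows with $C=C_0/r$. ∎

### B. Proof of Theorem 4

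We begin with the properties of the obstacle problem. The existence statement is of the type found in [10]–[12], and we include a proof for completeness.

**Lemma 5.** *Let $\mu$ be as in A1 and let $a>0$. There is a measure $\nu_a$ with*
$$0\le\nu_a\le\mu,\qquad U^{\nu_a}\le a,\qquad(\mu-\nu_a)(\{U^{\nu_a}<a\})=0. \tag{10}$$
*Every such measure satisfies $U^{\nu_a}=v_a$. The set $Z_a$ is a compact subset of $\mathbb D$, and $Z_a\subset\operatorname{int}Z_b$ whenever $0<b<a$.*

*Proof.* Minimize $\int U^\nu d\nu-2a\,\nu(\mathbb D)$ over $\nu=f\,dA$ with $0\le f\le w$. This set of densities is weakly compact in $L^2(\mathbb D)$. The functional is weakly continuous on it, because $g\in L^2(\mathbb D\times\mathbb D)$. So a minimizer exists. Its first variation shows that $U^\nu\le a$ almost everywhere on $\{f>0\}$, and $U^\nu\ge a$ almost everywhere on $\{f<w\}$.

The open set $\{U^\nu>a\}$ thus carries no mass of $\nu$. The potential is harmonic there and has boundary value $a$, so the set is empty by the maximum principle. This proves (10).

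Now let $\nu_a$ satisfy (10), and let $0\le\nu\le\mu$ with $U^\nu\le a$. On $\{z\in\mathbb D:U^{\nu_a}<a\}$ we have $\nu_a=\mu\ge\nu$, so $U^{\nu_a}-U^\nu$ is superharmonic there. It is continuous on $\overline{\mathbb D}$ and nonnegative off this set. Hence it is nonnegative everywhere, and $U^{\nu_a}=v_a$. Lemma 1(i) shows that $Z_a$ is compact in $\mathbb D$.

Finally, let $z_0\in Z_a$ and $0<b<a$. Since $w$ is continuous and positive on $\overline{\mathbb D}$, every disk automorphism $\psi$ close enough to the identity satisfies $\psi_*\mu\le(a/b)\mu$. The measure $(b/a)\psi_*\nu_a$ is then at most $\mu$. By conformal invariance its potential is $(b/a)\,v_a\circ\psi^{-1}$, which is at most $b$ and equals $b$ at $\psi(z_0)$. So $\psi(z_0)\in Z_b$, and these points fill a neighborhood of $z_0$. ∎

The lower bounds on the error use the following consequence of (10). For each $\tau>0$, the sets $X_n$ of Lemma 1 for $\nu=\nu_a$ can be chosen so that
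$$X_n\supset\mathcal P_n\cap\{v_a\le a-\tau\}. \tag{11}$$
Indeed, the positive measures $\mu_n-\nu_n$ converge to $\mu-\nu_a$, which gives no mass to the closed set $\{v_a\le a-\tau\}$. Only $o(N_n)$ points must be added, and this does not change the limit.

**Lemma 6.** *Assume A1, A2, and A4, and let $N_n^{-1}\log M_n\to\beta\ge0$. If $v_a(q)<a-\beta$ for some $q\in\mathcal Q$, then $\overline{\mathcal R}\le v_a(q)$.*

*Proof.* Choose $\tau>0$ with $v_a(q)<a-\beta-\tau$, and take $X_n$ as in (11). Put
$$F_n(z)=\Pi_{X_n}(z)\,\overline{G_{(q,m_q)}}\,(z-q)^{m_q-1}\prod_{q'\in\mathcal Q\setminus\{q\}}(z-q')^{m_{q'}}.$$
Then $\|F_n\|_\infty$ is independent of $n$, and $\langle S,F_n\rangle$ is a fixed nonzero multiple of $\Pi_{X_n}(q)$. By Lemma 1(iv),
$$|\langle S,F_n\rangle|=e^{-N_nv_a(q)+o(N_n)}.$$
At each $p\in\mathcal P_n$, either $F_n(p)=0$ or $v_a(p)>a-\tau$. So (5) gives
$$M_n\max_{p\in\mathcal P_n}\|F_n(p)\|_F\le e^{-N_n(a-\beta-\tau)+o(N_n)}=o\big(|\langle S,F_n\rangle|\big).$$
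The claim follows from (1). ∎

*Proof of Theorem 4.* In each part we first show that the rate is attained. We then use (1) to show that it cannot be exceeded.

*Part (a), attainment.* Let $\|S\|_{Z_a}<M$ and $0<b<a$. Put $K=Z_a$. By Lemma 5 there is $r>0$ with $K_r\subset Z_b$. Take $X_n$ from Lemma 1 for $\nu_b$, and put $\varepsilon=e^{-bN_n}$ and $h=h(\mathcal P_n)$.

We have $v_b\le b$, with equality on $K_r$. So by (5) the left side of (9) is at most $e^{o(N_n)}$. By A3 the right side is at least $e^{cN_n}$ for some $c>0$. For large $n$, Lemma 4 gives an SPA with budget at most $M$ and error at most $2Me^{-bN_n}$. Letting $b\to a$ gives $\underline{\mathcal R}\ge a$.

*Part (a), converse.* If $\mathcal Q\not\subset Z_a$, apply Lemma 6 with $\beta=0$. Suppose instead that $\mathcal Q\subset Z_a$ and $\|S\|_{Z_a}>M$. There is a matrix polynomial $\Phi$ with $\|\Phi\|_F<1$ on $Z_a$ and $|\langle S,\Phi\rangle|>M$. By compactness there is $\tau\in(0,a/2)$ such that $\|\Phi\|_F\le1$ on $\{v_a\ge a-2\tau\}$. Take $X_n$ as in (11), and remove the values of $\Phi$ at the poles outside this set by putting
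$$F_n=\Phi-\sum_{p\in X_n:\ v_a(p)<a-2\tau}\Phi(p)\,c_p.$$

On the open set $V=\{v_a>a-\tau\}$, estimate (5) bounds each $|c_p|$ in this sum by $e^{-\tau N_n+o(N_n)}$. Thus $F_n\to\Phi$ uniformly on $V$. Since $\mathcal Q\subset V$, it follows that $\langle S,F_n\rangle\to\langle S,\Phi\rangle$.

A pole $p\in\mathcal P_n\setminus V$ belongs to $X_n$. At such a pole $F_n(p)=0$ if $v_a(p)<a-2\tau$, and $F_n(p)=\Phi(p)$ otherwise. Together with the convergence on $V$, this gives $\max_{\mathcal P_n}\|F_n\|_F\le1+o(1)$.

Finally, (5) gives $\|F_n\|_\infty\le e^{(a-2\tau)N_n+o(N_n)}$. By (1), for large $n$,
$$E_2(S,\mathcal P_n,M)\ge\big(|\langle S,\Phi\rangle|-M-o(1)\big)e^{-aN_n}.$$
Hence $\overline{\mathcal R}\le a$.

*Part (b), attainment.* The zero approximation shows that $\underline{\mathcal R}\ge0$. Let $t>0$ satisfy $v_{t+\beta}\ge t$ on $\mathcal Q$. We show that $\underline{\mathcal R}\ge t$.

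If $\beta=0$, then $\mathcal Q\subset Z_t\subset\operatorname{int}Z_a$ for $0<a<t$, so $\|S\|_{Z_a}<\infty$. Since $M_n\to\infty$, part (a) gives $\underline{\mathcal R}\ge a$, and we let $a\to t$.

If $\beta>0$, fix $\theta\in(0,1)$ and $0<\eta<(1-\theta)\beta$. Take $X_n$ from Lemma 1 for $\nu=\theta\nu_{t+\beta}$. Let $\mathcal C$ be a union of small disjoint circles around the points of $\mathcal Q$ on which $U^\nu\ge\theta t-\eta$. For $\zeta\in\partial\mathbb D$ we have $S(\zeta)=\frac1{2\pi i}\oint_{\mathcal C}S(z)(\zeta-z)^{-1}dz$. Define
$$G_p=\frac1{2\pi i}\oint_{\mathcal C}S(z)\,c_p(z)\,dz\quad\text{for }p\in X_n,$$
and $G_p=0$ for the other poles. Since $U^\nu\le\theta(t+\beta)$, relations (3) and (5) give
$$\sum_p\|G_p\|_F\le e^{(\theta\beta+\eta)N_n+o(N_n)},\qquad\Big\|S-\sum_pG_pk_p\Big\|_\infty\le e^{-(\theta t-\eta)N_n+o(N_n)}.$$
The first quantity is at most $M_n$ for large $n$. Symmetrizing as in Lemma 4 gives $\underline{\mathcal R}\ge\theta t-\eta$. Letting $\theta\to1$ gives $\underline{\mathcal R}\ge t$.

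*Part (b), converse.* If $t>\mathcal R(\beta)$, then $v_{t+\beta}(q)<t$ for some $q\in\mathcal Q$. Lemma 6 with $a=t+\beta$ gives $\overline{\mathcal R}<t$.

Assumption A4 was used only in the converse statements. ∎

### C. Proofs of Corollary 1 and Theorem 3

Write $L(s)=\|S\|_{\overline B_s}$. The next lemma rules out exceptional budgets above the critical one.

**Lemma 7.** *Let $M>L(1)$. Then $s_M<1$. Moreover, $L(s)<M$ for $s>s_M$, and $L(s)>M$ for $\rho\le s<s_M$.*

*Proof.* The function $L$ is nonincreasing, and it is finite and positive on $(\rho,\infty)$. By rescaling,
$$L(s)=\sup_F\ \max_{|\lambda|=1/s}|\langle S,F(\lambda\,\cdot)\rangle|,$$
where $F$ ranges over matrix polynomials with $\|F\|_\infty\le1$. Each pairing is a polynomial in $\lambda$. By Hadamard's three-circles theorem, $\log L$ is convex in $\log s$. So $L$ is continuous on $(\rho,\infty)$, which gives $s_M<1$.

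Monotonicity gives $L<M$ for $s>s_M$, and by definition $L\ge M$ on $(\rho,s_M)$. Suppose that $L(s)=M$ at a point of this interval. Convexity and $L(1)<M$ would give $L<M$ on $(s,1]$, contradicting $s<s_M$. The case $s=\rho<s_M$ follows by monotonicity. ∎

*Proof of Corollary 1.* By (7), the measure $\lambda_s$ satisfies (10) for $a=\varphi(s)$. So $v_a=U^{\lambda_s}$ and $Z_a=\overline B_s$. For $a>\frac12$, the measure $\mu$ itself satisfies (10). In that case $v_a(z)=\frac12(1-|z|^2)$ and $Z_a=\emptyset$.

For (a), Theorem 4(a) and Lemma 7 give $\underline{\mathcal R}\ge\varphi(s)$ for every $s\in(s_M,1)$. If $a>\varphi(s_M)$, then either $\mathcal Q\not\subset Z_a$, or $Z_a=\overline B_s$ with $\rho\le s<s_M$ and hence $L(s)>M$. In both cases $\overline{\mathcal R}\le a$.

For (b), note that $v_a$ is radial and nonincreasing in $|z|$. With $a=t+\beta$, the condition defining $\mathcal R(\beta)$ therefore reads $a-v_a(\rho)\le\beta$. By (7),
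$$a-v_a(\rho)=\begin{cases}0,&a\le\varphi(\rho),\\ \rho^2\varphi(s/\rho),&a=\varphi(s),\ 0\le s<\rho,\\ a-\frac12(1-\rho^2),&a\ge\frac12.\end{cases}$$
This function is continuous, and it is strictly increasing for $a\ge\varphi(\rho)$. At the largest admissible $a$ it equals $\beta$, and there $\mathcal R(\beta)=a-\beta=v_a(\rho)$. Putting $s=\rho x$ in (7) gives the stated formula. ∎

*Proof of Theorem 3.* The statement for $M<L(1)$ follows from (1) by taking the supremum over polynomials with $\|F\|_\infty\le1$.

Let $M>L(1)$, $s\in(s_M,1)$, and $0<a<\kappa\varphi(s)$. Since $L(s)<M$, Theorem 2 bounds the supremum of the errors by $Me^{-a/h^2}$ for small $h$. Hence the lower limit in the theorem is at least $\kappa\varphi(s_M)$.

For the reverse inequality we use a hexagonal lattice, refined near the unit circle. For real $x$, let
$$\Lambda=x+\sqrt3\,h\,(\mathbb Z+e^{i\pi/3}\mathbb Z),\qquad\Lambda'=x+\tfrac{\sqrt3}4h\,(\mathbb Z+e^{i\pi/3}\mathbb Z).$$
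Both sets are closed under conjugation, and $\Lambda\subset\Lambda'$. Every point of the plane is within $h$ of $\Lambda$ and within $h/4$ of $\Lambda'$. Put
$$\mathcal P=(\Lambda\cap\mathbb D)\cup\big(\Lambda'\cap\{1-2h<|z|<1\}\big).$$
A point with $|z|<1-h$ is within $h$ of $\Lambda\cap\mathbb D$. If $1-h\le|z|\le1$, move $z$ radially inward by $h/2$. A nearest point of $\Lambda'$ then lies in $\mathcal P$ and is within $3h/4$ of $z$. So $h(\mathcal P)\le h$.

To choose $x$, let $\sigma=\sqrt3h/(8(|\mathcal Q|+1))$. The sets $\Lambda'$ for $x=0,\sigma,\dots,|\mathcal Q|\sigma$ are at mutual distance at least $\sigma$. Each $q\in\mathcal Q$ is thus closer than $\sigma/2$ to at most one of them. For one of these values of $x$, we have $d(q,\mathcal P)\ge\sigma/2$ for all $q\in\mathcal Q$.

The refinement adds only $O(1/h)$ points. So along any sequence $h\to0$ we have $h^2|\mathcal P|\to\kappa$, and A1 holds with $w=1/\pi$. Assumption A2 follows from (4), and A3 and A4 follow from the estimates above. Corollary 1(a) gives $-h^2\log E_\bullet(S,\mathcal P,M)\to\kappa\varphi(s_M)$. ∎

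### D. Proof of Theorem 5

The main difficulty is that the spiral crosses its reflection, so some poles are much closer together than $n^{-1/2}$. We control these pairs with Mahler's theorem [15], which states that $|\pi-u/v|>v^{-42}$ for all integers $u,v\ge2$.

*Proof of Theorem 5.* Let $\chi(x)=\sqrt{x/n}\,e^{2i\sqrt{\pi x}}$, so that $p_k=\chi(k)$. For $x\ge1$ we have $|\chi'(x)|^2=(\pi+\frac1{4x})/n\le4/n$.

*Assumption A1.* For $f(z)=z^j\bar z^l$, comparison with an integral and the substitution $x=nr^2$ give
$$\frac1n\sum_{k=1}^{n-1}f(p_k)=\int_0^1r^{j+l}e^{2i(j-l)\sqrt{\pi n}\,r}\,2r\,dr+O(n^{-1/2}).$$
By the Riemann–Lebesgue lemma, this tends to $\int_{\mathbb D}f\,dA/\pi$. The same holds for the conjugate poles. These monomials span a dense subspace of $C(\overline{\mathbb D})$, so A1 follows.

*Assumption A2.* Let $\theta_k=2\sqrt{\pi k}$, and let $j\ge1$ be the integer nearest to $\theta_k/\pi$. Then $j=O(\sqrt n)$ and
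$$|\theta_k-\pi j|=\frac{\pi j^2}{\theta_k+\pi j}\left|\frac{8k}{2j^2}-\pi\right|.$$
Mahler's theorem gives $|p_k-p_{-k}|=2\sqrt{k/n}\,|\sin\theta_k|\ge n^{-C}$ for an absolute constant $C$. For $k\ne l$, comparison of moduli gives $|p_{\pm k}-p_{\pm l}|\ge|k-l|/(2n)$ for all choices of signs. Hence, for $t\le1$ and any $p\in\mathcal P_n$,
$$\sum_{p'\ne p}\log^+\frac t{|p-p'|}\le C\log n+4\sum_{i\ge1}\log^+\frac{2nt}i\le C\log n+8nt.$$
This proves A2.

*Assumption A3.* The arc $\chi([1,n-1])$ runs through the radii from $n^{-1/2}$ to $(1-1/n)^{1/2}$. For large $n$ it meets every ray from the origin, at radii spaced by $\sqrt{\pi/n}$. So each point of $\overline{\mathbb D}$ is within $(1+\sqrt\pi)n^{-1/2}$ of the arc. Each point of the arc is within $n^{-1/2}$ of a pole. Thus $h(\mathcal P_n)\le4n^{-1/2}$ for large $n$.

*Assumption A4 outside an exceptional set.* Let $\mathcal E$ be the set of $q\in\mathbb D$ such that $d(q,\mathcal P_n)<e^{-\sqrt n}$ for infinitely many $n$. Since $\sum_nn\,e^{-\alpha\sqrt n}<\infty$ for every $\alpha>0$, this set has Hausdorff dimension zero. If $\mathcal Q\cap\mathcal E=\emptyset$, then A4 holds and Corollary 1 applies.

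*Assumption A4 along a subsequence.* Now let $S$ be arbitrary. If $d(q,\mathcal P_n)<n^{-3}$, then $\big||q|^2-k/n\big|<2n^{-3}$ for some $1\le k<n$. Suppose this holds for the same $q$ and two distinct primes $n,n'\in[y,2y]$. The corresponding fractions are distinct, so
$$\frac1{4y^2}\le\left|\frac kn-\frac{k'}{n'}\right|<\frac4{y^3}.$$
This is impossible for $y\ge16$. The number of primes in $[y,2y]$ tends to infinity, so there are infinitely many $n$ with $d(q,\mathcal P_n)\ge n^{-3}$ for all $q\in\mathcal Q$.

Along these $n$, A4 holds and the value in Corollary 1 is attained as a limit. The same value bounds $\underline{\mathcal R}$ from below without A4. It therefore equals $\underline{\mathcal R}$. ∎

## V. Conclusion

Space-filling simple pole approximations converge exponentially in $h^{-2}$ with bounded residues, including for targets with repeated poles. We found the critical residue budget and the sharp worst-case exponent for each fixed budget above it. Under Assumptions A1–A4, an obstacle problem describes the tradeoff between residue size and rate, and we solved it for uniformly distributed poles and applied it to the Archimedes spiral.

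The constants $C_0$ and $h_0$ come from a compactness argument, and explicit values would be useful for small selections. The rate at the critical budget $M=\|S\|_{\overline{\mathbb D}}$ is not determined here. It also remains to carry these bounds through the affine constraints of system level synthesis.
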